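\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ave}{\mathrm{ave}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\vvec}{\mathrm{vec}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\bf A Short Proof of the Rate Limitation for a Network Flow that Solves Sylvester Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a solvable Sylvester equation $AX+XB=C$ whose left-hand side is not identically zero, with its columns distributed over a fixed, connected, undirected network. Deng, Hong, Anderson and Shi proved that the ``consensus $+$ projection'' flow converges exponentially to an explicit solution, at a rate $r(K)$ that is non-decreasing in the consensus gain $K$ and tends to an eigenvalue $r_0$ of the averaged local projector. We prove the whole theorem in about a page. Its one substantial step is reduced to a triangle inequality followed by a Cauchy--Schwarz inequality. This step identifies the equilibria, gives the limit of the rate, and shows that $r(K)\ge r_0K\mu/(1+K\mu)$ for all $K>0$, where $\mu$ is the algebraic connectivity. The bound is an instance of a known spectral gap inequality, which the proof does not invoke. An example shows that its factor is the best one independent of the data, for every gain and every such network with at least two nodes.
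\end{abstract}

\textbf{Keywords:} Sylvester equation; consensus; projection flow; spectral gap.

\section{Introduction}

A network can solve a linear equation even when none of its nodes knows the whole equation. In the ``consensus $+$ projection'' flow of Shi, Anderson and Helmke \cite{SAH}, each node moves toward the solution set of its own rows and, with a gain $K$, toward the states of its neighbors. The monograph \cite{WS} surveys this flow and its relatives.

Deng, Hong, Anderson and Shi \cite{DHAS} applied the flow to the Sylvester equation and determined how much a large gain can help. Their main result, \cite[Theorem 1]{DHAS}, gives the limit of the node states and shows that the exponential rate $r(K)$ rises to a finite value $r_0$ that does not depend on the graph. Their proof takes the limit of the states from \cite{SAH}, obtains monotonicity by differentiating eigenvalues, and obtains boundedness from Weyl's inequality. To identify $r_0$, it studies trajectories in four steps, using an invariant set, two lemmas on asymptotic behavior, Gr\"onwall's inequality and two arguments by contradiction.

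The simplest earlier treatment known to us is that of Jiang, Ren, Wang and Shi \cite[Theorem 2 and Appendix A.2]{JRWS}. It concerns a quantum version of the flow, but carries over to the present one. They write the rate as a Rayleigh minimum, which gives monotonicity and $r(K)\le r_0$ at once, and we keep this step. For the opposite estimate, they expand the quadratic form in the consensus and disagreement parts of a trial vector and control the cross term.

This paper gives a simpler argument for that estimate, and builds a self-contained proof of \cite[Theorem 1]{DHAS} on it. The setting is that of \cite{DHAS}: a solvable equation with a nonzero coefficient operator, and a fixed, connected, undirected graph.
\begin{itemize}
\item[(i)] [One estimate] We approximate a unit consensus vector $u$ by a multiple of the unit trial vector $v$, which reverses their usual roles. The reversal costs nothing, because $\|u-cv\|=\|v-cu\|$. No cross term appears and no threshold on the gain is needed. The same line also determines the kernel of the system matrix.
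\item[(ii)] [No loss in the constant] This line gives $r(K)\ge r_0K\mu/(1+K\mu)$. For each gain and each such graph on $n\ge2$ nodes, we construct Sylvester equations for which $r(K)/r_0$ is arbitrarily close to $K\mu/(1+K\mu)$.
\end{itemize}
The inequality in (ii) is not new as a fact about matrices. It is a case of the Nullspace Projection Lemma, stated by Childs, Gosset and Webb \cite[Lemma 1]{CGW} with a constant due to Alicki, Fannes and Horodecki \cite{AFH}. Our contribution is the short derivation, together with the example.

Section \ref{sec:problem} sets up the equation and the flow. Section \ref{sec:main} states the theorem and gives the example and a comparison of proofs, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:prelim} lists three textbook facts, and Appendix \ref{app:proof} contains the complete proof.

{\em Notation}: We write $\one_n$ for the all-ones vector, $e_i$ for the $i$-th coordinate vector of $\R^n$, and $M^\dag$ for the Moore--Penrose inverse. The operation $\col$ stacks its arguments, and $\vvec$ stacks the columns of a matrix. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For symmetric $M$, the $k$-th largest eigenvalue is $\lambda_k(M)$. The graph $\mathrm G$ is fixed, connected and undirected, with nodes $1,\dots,n$, where $n\ge2$. It has neighbor sets $\mathrm N_i$, Laplacian $L$, and algebraic connectivity $\mu=\lambda_{n-1}(L)>0$. For $v=\col\{v_1,\dots,v_n\}$ with $v_i\in\R^{n^2}$, put
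\[
v_{\ave}=\frac1n\sum_{i=1}^n v_i,\qquad \bar v=\one_n\otimes v_{\ave}.
\]
Vectors of the form $\one_n\otimes y$ are called \emph{consensus vectors}.

\section{Problem Definition}\label{sec:problem}

This section recalls the setting of \cite{DHAS}.

\subsection{Matrix Equation}

Given $A,B,C\in\R^{n\times n}$, the network seeks $X\in\R^{n\times n}$ with
\begin{equation}\label{eq:syl}
AX+XB=C.
\end{equation}
In the $B$-$C$ Column Partition, node $i$ knows $A$ and the $i$-th columns $B_i$ and $C_i$. It can therefore form the $i$-th column of \eqref{eq:syl}, whose solutions $y=\vvec(X)$ make up the set
\[
\E_i=\{y\in\R^{n^2}:H_iy=C_i\},\qquad H_i=e_i^T\otimes A+B_i^T\otimes I_n.
\]
Let $H=\col\{H_1,\dots,H_n\}=I_n\otimes A+B^T\otimes I_n$. The vectorized solution set of \eqref{eq:syl} is $\E=\bigcap_i\E_i=\{y:Hy=\vvec(C)\}$.

\begin{assum}\label{as}
The set $\E$ is nonempty, and $H\ne0$.
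\end{assum}

\subsection{Problem of Interest}

Let $\Pp_{\mathcal S}$ be the orthogonal projection onto an affine subspace $\mathcal S$. For $K>0$, the ``consensus $+$ projection'' flow is
\begin{equation}\label{eq:flow}
\dot x_i=K\sum_{j\in \mathrm N_i}(x_j-x_i)+\Pp_{\E_i}(x_i)-x_i,\qquad i=1,\dots,n.
\end{equation}
With $P_i=H_i^\dag H_i$, define
\[
J=\diag\{P_1,\dots,P_n\},\qquad J_L=KL\otimes I_{n^2}+J,\qquad P=\frac1n\sum_{i=1}^nP_i,
\]
and, as in \cite{DHAS},
\[
r(K)=\text{the smallest nonzero eigenvalue of }J_L,\qquad r_0=\lambda_{\rank(H)}(P).
\]
The problem is to find the limit of \eqref{eq:flow}, to show that it is approached at rate $r(K)$, and to relate $r(K)$ to $r_0$.

\section{Convergence and Rate Limitation}\label{sec:main}

\subsection{Main Result}

The following is \cite[Theorem 1]{DHAS}, with an explicit lower bound added in part (iii).

\begin{thm}\label{thm}
Let Assumption \ref{as} hold, and let $\mathrm G$ be connected and undirected. Run the flow \eqref{eq:flow} with any $K>0$ from any $x_0=\col\{x_1(0),\dots,x_n(0)\}$, and set
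\[
X^*(x_0)=\vvec^{-1}\Big(\frac1n\sum_{i=1}^n\Pp_{\E}(x_i(0))\Big).
\]
\begin{itemize}
\item[(i)] The matrix $X^*(x_0)$ solves \eqref{eq:syl}, and $\vvec^{-1}(x_i(t))\to X^*(x_0)$ as $t\to\infty$ at every node $i$.
\item[(ii)] With $\beta(x_0)=\sum_i\|\vvec^{-1}(x_i(0))-X^*(x_0)\|_F^2$,
\[
\sum_{i=1}^n\|\vvec^{-1}(x_i(t))-X^*(x_0)\|_F^2\le\beta(x_0)e^{-2r(K)t},\qquad t\ge0.
\]
\item[(iii)] The rate $r(K)$ is non-decreasing in $K$, and
\begin{equation}\label{eq:bounds}
0<\frac{K\mu}{1+K\mu}\,r_0\le r(K)\le r_0\le1.
\end{equation}
In particular, $r(K)$ is bounded and
\[
\lim_{K\to\infty}r(K)=\lambda_{\rank(H)}\Big(\frac1n\sum_{i=1}^nH_i^\dag H_i\Big).
\]
\end{itemize}
\end{thm}

Appendix \ref{app:proof} proves the theorem.

\begin{rem}
No case of \cite[Theorem 1]{DHAS} is lost. The condition $H\ne0$ is implicit there: if $H=0$, then $\lambda_{\rank(H)}$ is undefined and $r(K)=K\mu$ is unbounded. If $\beta(x_0)=0$, it may be replaced by any positive number. For a single node, $r(K)=r_0=1$, and the proof applies with any positive number in place of $\mu$, since \eqref{eq:gap} below then reads $0\ge0$.
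\end{rem}

\subsection{An Example}

The proof of Theorem \ref{thm} does not use this subsection. Its purpose is to show that the factor in \eqref{eq:bounds} cannot be raised without further information on the data.

\medskip
\noindent{\bf Example 1.} Fix $\mathrm G$ and $K>0$, and put $\kappa=K\mu$. Choose $f\in\R^n$ with $Lf=\mu f$ and $\|f\|^2=n$, so that $\sum_if_i=0$. For $0<\epsilon\le1$, take
\[
A=C=0,\qquad B_i=e_1+\epsilon f_ie_2.
\]
Assumption \ref{as} holds. We have $P_i=H_i^TH_i/\|B_i\|^2$ with $1\le\|B_i\|^2\le1+n\epsilon^2$, and
\[
\frac1n\sum_{i=1}^nH_i^TH_i=\diag\{1,\epsilon^2,0,\dots,0\}\otimes I_n.
\]
Hence $y^TPy\ge\epsilon^2\|y\|^2/(1+n\epsilon^2)$ for $y\perp\ker H$, so $r_0\ge\epsilon^2/(1+n\epsilon^2)$.

Now take the trial vector $v$ with blocks
\[
v_i=\Big(e_2-\frac{\epsilon f_i}{1+\kappa}\,e_1\Big)\otimes e_1.
\]
Its average $e_2\otimes e_1$ is orthogonal to $\ker H$. Moreover $\|v\|^2\ge n$, and
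\[
Kv^T(L\otimes I_{n^2})v=\frac{n\epsilon^2\kappa}{(1+\kappa)^2},\qquad
\|Jv\|^2\le\sum_{i=1}^n\|H_iv_i\|^2=\frac{n\epsilon^2\kappa^2}{(1+\kappa)^2}.
\]
Formula \eqref{eq:rK} below gives $r(K)\le\epsilon^2\kappa/(1+\kappa)$. Together with \eqref{eq:bounds}, this yields
\[
\frac{K\mu}{1+K\mu}\le\frac{r(K)}{r_0}\le(1+n\epsilon^2)\frac{K\mu}{1+K\mu}.
\]
Letting $\epsilon\to0$, we see that the infimum of $r(K)/r_0$ over all data satisfying Assumption \ref{as} equals $K\mu/(1+K\mu)$.

\subsection{Discussions}

\subsubsection{Comparison with Earlier Arguments}

Once the rate is a Rayleigh minimum, what remains is to bound $v^TJ_Lv$ from below. The argument of \cite{JRWS} substitutes $v=\bar v+(v-\bar v)$. It must then track the norms of both parts and absorb their cross term. In our notation, with local operators of norm at most one, it gives
\[
r(K)\ge\frac{r_0}{2}\min\Big\{1,\frac{K\mu}{2}\Big\},\qquad
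r_0-r(K)\le\frac1{K\mu-r_0}\quad\text{if }K\mu>r_0;
\]
see \cite[(20) and (22)]{JRWS}. The first bound is proved at one gain and extended by concavity and monotonicity, and it stops at half of the limit. The second gives the limit, through a separate treatment of the cross term, and applies above a threshold. The chain \eqref{eq:chain} below replaces both calculations. Indeed, \eqref{eq:bounds} implies both bounds, because $K\mu/(1+K\mu)\ge\frac12\min\{1,K\mu\}$ and $r_0-r(K)\le r_0/(1+K\mu)$.

One can also obtain the limit by the compactness argument familiar from penalty methods. That route first determines $\ker J_L$ and then passes to a convergent subsequence of minimizers as $K\to\infty$. It gives no bound at a finite gain.

Finally, let $M$ and $N$ be positive semidefinite. Let $a$ and $b$ be the smallest positive eigenvalues of $M$ and of the compression of $N$ to $\ker M$, respectively. The results of \cite[Fact 1 and Lemma 1]{CGW} place the smallest positive eigenvalue of $M+N$ between $ab/(a+\lambda_1(N))$ and $b$. For $M=KL\otimes I_{n^2}$ and $N=J$, these are the bounds on $r(K)$ in \eqref{eq:bounds}. They contain the difficulty of the theorem, so we prove them directly. The underlying idea, that the gap of a sum is controlled by the angle between the two kernels, goes back at least to Kitaev's geometric lemma \cite{KSV}.

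\subsubsection{Other Data Partitions}

The proof never uses the Kronecker form of $H_i$. It applies to any consistent system $H_iy=C_i$, $i=1,\dots,p$, with nonzero stacked matrix $H$, over a connected undirected graph on $p\ge2$ nodes. One only replaces averages over $n$ nodes by averages over $p$ nodes. Under these conditions it also covers rectangular Sylvester equations and the finer partitions in \cite[Section 3.5]{DHAS}.

\section{Conclusion}\label{sec:conclusion}

For a solvable Sylvester equation with $H\ne0$ over a fixed, connected, undirected graph, the convergence theorem of \cite{DHAS} follows from the spectral theorem and one chain of inequalities. The chain also shows that a gain $K$ secures the fraction $K\mu/(1+K\mu)$ of the limiting rate. By Example 1, no larger fraction can be guaranteed for all data.

\bigskip
\noindent{\bf\Large Appendices}
\appendix

\section{Preliminaries}\label{app:prelim}

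We use three standard facts.

\begin{itemize}
\item[(F1)] Let $M\ne0$ be symmetric positive semidefinite, with smallest positive eigenvalue $\gamma$. By the spectral theorem,
\[
\gamma=\min\{v^TMv:\ v\perp\ker M,\ \|v\|=1\},
\]
and $\|e^{-Mt}v\|\le e^{-\gamma t}\|v\|$ for $v\perp\ker M$ and $t\ge0$.

\item[(F2)] Since $\mathrm G$ is connected and undirected, $L\otimes I_{n^2}$ is positive semidefinite and its kernel consists of the consensus vectors. The orthogonal projection of $v$ onto this kernel is $\bar v$. Thus $\|\bar v\|\le\|v\|$ and, by (F1),
\begin{equation}\label{eq:gap}
v^T(L\otimes I_{n^2})v\ge\mu\|v-\bar v\|^2.
\end{equation}

\item[(F3)] For any matrix $F$, the matrix $F^\dag F$ is the orthogonal projector onto $(\ker F)^\perp$. Hence $y-\Pp_{\mathcal S}(y)=F^\dag F(y-s)$ when $\mathcal S=s+\ker F$. In particular, $J$ is an orthogonal projector, so $v^TJv=\|Jv\|^2\le\|v\|^2$.
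\end{itemize}

\section{Proof of Theorem \ref{thm}}\label{app:proof}

\subsection{Key Lemma}

Consider the subspace
\[
\W=\{v\in\R^{n^3}:v_{\ave}\perp\ker H\}=\{\one_n\otimes z:z\in\ker H\}^\perp .
\]
A consensus vector $u=\one_n\otimes y$ satisfies $\|u\|^2=n\|y\|^2$ and $\|Ju\|^2=\sum_i\|P_iy\|^2=n\,y^TPy$. So $P$ is positive semidefinite with kernel $\bigcap_i\ker H_i=\ker H$, and $r_0$ is its smallest positive eigenvalue. By (F1) and (F3),
\begin{equation}\label{eq:r0}
r_0=\min\{\|Ju\|^2:\ u\in\W\text{ a unit consensus vector}\}\in(0,1].
\end{equation}

\begin{lem}\label{lem}
Under Assumption \ref{as}, for every $K>0$ and every unit vector $v\in\W$,
\[
v^TJ_Lv\ge\frac{K\mu}{1+K\mu}\,r_0.
\]
\end{lem}

\begin{proof}
Since $\bar v\in\W$, we can write $\bar v=cu$, where $c=\|\bar v\|\le1$ and $u\in\W$ is a unit consensus vector (any one, if $\bar v=0$). Then
\[
\|u-cv\|=\|v-cu\|=\|v-\bar v\|,
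\]
because the first two norms both have square $1-2c\,u^Tv+c^2$. Apply \eqref{eq:r0}, then the triangle inequality to $Ju=cJv+J(u-cv)$, and then the Cauchy--Schwarz inequality in $\R^2$:
\begin{equation}\label{eq:chain}
r_0\le\|Ju\|^2\le\big(\|Jv\|+\|v-\bar v\|\big)^2
\le\Big(1+\frac1{K\mu}\Big)\big(\|Jv\|^2+K\mu\|v-\bar v\|^2\big).
\end{equation}
By \eqref{eq:gap} and (F3), the last factor is at most $v^TJ_Lv$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\noindent{\bf Step 1: The rate.} The matrix $J_L$ vanishes on $\W^\perp=\{\one_n\otimes z:z\in\ker H\}$, and by Lemma \ref{lem} it is positive definite on $\W$. Hence $\ker J_L=\W^\perp$, and (F1) gives
\begin{equation}\label{eq:rK}
r(K)=\min_{v\in\W,\ \|v\|=1}\Big(K\,v^T(L\otimes I_{n^2})v+\|Jv\|^2\Big).
\end{equation}
The subspace $\W$ does not depend on $K$, and the coefficient of $K$ is nonnegative. So $r(K)$ is non-decreasing. Restricting the minimum to consensus vectors turns \eqref{eq:rK} into \eqref{eq:r0}, so $r(K)\le r_0$. Lemma \ref{lem} supplies the lower bound in \eqref{eq:bounds}, and letting $K\to\infty$ completes (iii).

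\medskip
\noindent{\bf Step 2: The trajectory.} The point $y^*=\frac1n\sum_i\Pp_\E(x_i(0))$ is an average of points of the affine subspace $\E$. It therefore lies in $\E$, and $X^*(x_0)=\vvec^{-1}(y^*)$ solves \eqref{eq:syl}.

Put $\xi_i=x_i-y^*$ and $\xi=\col\{\xi_1,\dots,\xi_n\}$. By (F3), $\Pp_{\E_i}(x_i)-x_i=-P_i\xi_i$, so the flow \eqref{eq:flow} reads $\dot\xi=-J_L\xi$. Again by (F3),
\[
\xi_{\ave}(0)=\frac1n\sum_{i=1}^n\big(x_i(0)-\Pp_\E(x_i(0))\big)\perp\ker H.
\]
Thus $\xi(0)\in\W=(\ker J_L)^\perp$, and (F1) gives
\[
\|\xi(t)\|^2\le\|\xi(0)\|^2e^{-2r(K)t},\qquad t\ge0.
\]
This is (ii), since $\|\vvec^{-1}(y)\|_F=\|y\|$. As $r(K)>0$, part (i) follows. \hfill$\Box$

\begin{thebibliography}{9}

\bibitem{SAH}
G. Shi, B. D. O. Anderson and U. Helmke, ``Network flows that solve linear equations,'' \emph{IEEE Transactions on Automatic Control}, vol. 62, no. 6, pp. 2659--2674, 2017. arXiv:1510.05176.

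\bibitem{WS}
L. Wang and G. Shi, \emph{Distributed Flow Computing}, arXiv:2612.34330, 2026.

\bibitem{DHAS}
W. Deng, Y. Hong, B. D. O. Anderson and G. Shi, ``Network flows that solve Sylvester matrix equations,'' arXiv:1911.08760, 2019.

\bibitem{JRWS}
C. Jiang, Z. Ren, L. Wang and G. Shi, ``Quantum network flows that solve linear equations,'' arXiv:2611.16808, 2026.

\bibitem{CGW}
A. M. Childs, D. Gosset and Z. Webb, ``Complexity of the XY antiferromagnet at fixed magnetization,'' arXiv:1503.07083, 2015.

\bibitem{AFH}
R. Alicki, M. Fannes and M. Horodecki, ``On thermalization in Kitaev's 2D model,'' \emph{Journal of Physics A: Mathematical and Theoretical}, vol. 42, 065303, 2009.

\bibitem{KSV}
A. Yu. Kitaev, A. H. Shen and M. N. Vyalyi, \emph{Classical and Quantum Computation}, American Mathematical Society, 2002.

\end{thebibliography}

\end{document}
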